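# Minimax Rates for Locally Private Convex Learning with Limited Rounds of Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under local differential privacy, a server learns from messages that users randomize themselves, and each round of communication is costly. Smith, Thakurta and Upadhyay (2017) asked how much interaction convex learning requires in this model. We answer the question in every fixed dimension $d\ge2$. With $n$ users, privacy level $\varepsilon\le 1$ and $r$ rounds, the minimax excess risk over convex Lipschitz losses is, up to logarithmic factors,
$$(n\varepsilon^2)^{-\min\{1/2,\;r/(d-1)\}}.$$
Thus exactly $\lfloor d/2\rfloor$ rounds are needed to match the exponent attainable with unlimited interaction. For one round, the result improves the known exponent $1/(d+1)$. Our protocol collects one bit per user and evaluates the risk through Gaussian convolutions whose shapes adapt to its sublevel sets. The lower bound allows every user to speak in every round and holds already for linear quantile regression.

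**Keywords:** local differential privacy; round complexity; stochastic convex optimization; convolution smoothing; quantile regression.

## 1. Introduction

Minimizing a convex risk is a basic task in learning from data. Often the data cannot be pooled, because their owners do not trust the analyst. Local differential privacy addresses this by having each owner randomize whatever she reports. The analyst can compensate for the noise by choosing later questions in light of earlier answers, but many applications permit only a few such rounds.

- *Mobile services.* A collection cycle must wait for enough devices to come online.
- *Health studies.* Each new wave of questions requires contacting participants again.
- *Market research.* A demand survey may be fielded only once or twice before a decision is due.

The models fitted in such settings often have few parameters and many respondents. We therefore fix the dimension and ask what accuracy a given number of rounds can deliver as the sample grows.

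Smith et al. (2017) initiated the study of this question. Write $N=n\varepsilon^2$. Their one-round protocol has excess risk $\widetilde O(N^{-1/(d+1)})$, whereas unlimited interaction gives $N^{-1/2}$. Dagan and Feldman (2020) proved that one round is inadequate in high dimensions, and left the power of a small number of rounds open. To our knowledge, the optimal exponent for general convex Lipschitz losses in fixed dimension has not been determined for any fixed number of rounds.

### 1.1. Contributions

#### 1.1.1. The trade-off between rounds and accuracy.

We show that the minimax excess risk is $N^{-\min\{1/2,\,r/(d-1)\}}$ up to logarithmic factors. Each round adds $1/(d-1)$ to the exponent until it reaches $1/2$. The table lists the first few exponents.

| Dimension $d$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| One round, Smith et al. (2017) | 1/3 | 1/4 | 1/5 | 1/6 | 1/7 | 1/8 |
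| One round, optimal | 1/2 | 1/2 | 1/3 | 1/4 | 1/5 | 1/6 |
| Two rounds, optimal | 1/2 | 1/2 | 1/2 | 1/2 | 2/5 | 1/3 |
| Three rounds, optimal | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |

#### 1.1.2. A one-bit protocol for arbitrary convex Lipschitz losses.

The protocol needs no smoothness, curvature or linear structure. Users encode differences between successive smoothings of their losses. Convexity makes these differences nonnegative, which forces them to be small in mean square. The server then locates sublevel sets of the risk and concentrates the next round on them. These sets may shrink at different speeds in different directions. An accounting argument over all rounds shows that this never worsens the exponent.

#### 1.1.3. A matching lower bound for every number of rounds.

We construct quantile regression problems whose coefficient is specified at $r+1$ nested scales. Information about one scale is nearly invisible until the preceding scale is known. The resulting bound places no restriction on the form of the queries.

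### 1.2. Notation and Organization

We write $|\cdot|$ for the Euclidean norm, and $\mathbb B$ and $\mathbb S$ for the unit ball and sphere of $\mathbb R^d$. The *semi-axes* of a positive definite matrix are the square roots of its eigenvalues in decreasing order. We set $a\vee b=\max(a,b)$, $a\wedge b=\min(a,b)$ and $P\phi=\int\phi\,dP$. Constants $C,C_1,\ldots$ depend only on $d$, and $C$ may change from line to line.

Section 2 discusses earlier work, and Section 3 states the problem. Section 4 describes the protocol. Section 5 gives the main theorems and the intermediate results behind them. Section 6 concludes, and the appendices contain the proofs.

## 2. Related Review

*Locally private convex learning.* Duchi et al. (2013) developed minimax theory for the local model, and Duchi and Rogers (2019) extended its lower bounds to full interactivity. Smith et al. (2017) gave the one-round bound quoted above, along with protocols whose number of rounds grows with the desired accuracy. Zheng et al. (2017) and Wang et al. (2020) obtained one-round protocols for highly smooth or generalized linear losses. Our upper bound applies to every convex Lipschitz loss.

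*The need for interaction.* Kasiviswanathan et al. (2011) and Daniely and Feldman (2019) separated interactive from noninteractive learning of Boolean classes. Joseph et al. (2020) obtained further separations from communication complexity. For convex learning, Dagan and Feldman (2020) proved a one-round sample lower bound that is exponential in a power of $d$ at sufficiently high accuracy. That bound is a constant when $d$ is fixed. Like them, and like Diakonikolas et al. (2017), we hide information by matching moments.

*Batched optimization.* Duchi et al. (2018) studied optimization from a few batches of noisy function values or gradients. Their rates approach the sequential rate after order $d\log\log n$ batches. Our lower bound follows their pattern of nested hidden locations. A user, however, may report on her entire loss function, so oracle lower bounds do not apply here. Indeed, we find that a number of rounds independent of $n$ suffices.

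*Tools.* Gaussian smoothing of convex functions is classical; see Duchi et al. (2012). Our release step is a factorization mechanism (Edmonds et al. 2020), using a Gaussian form of the randomizer of Duchi et al. (2013); see also Błasiok et al. (2019). Multiscale releases appear in locally private density estimation (Butucea et al. 2020). The use of local averages as one-sided confidence bounds comes from shape-restricted inference (Dümbgen 2003).

## 3. Problem Formulation

### 3.1. The Convex Learning Problem

User $i$ holds $z_i$, where $z_1,\ldots,z_n$ are independent draws from an unknown distribution $P$. For a known loss $\ell$, let
$$L(\theta)=\mathrm E\{\ell(\theta;z)-\ell(0;z)\},\qquad L^*=\min_{\theta\in\mathbb B}L(\theta).$$
The server seeks $\hat\theta\in\mathbb B$ with small excess risk $L(\hat\theta)-L^*$. We make one assumption.

**Condition 1 (Loss).** The loss is measurable in $z$. For each $z$, the function $\ell(\cdot;z)$ is convex and 1-Lipschitz on $\mathbb B$.

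An example is quantile regression at level $\tau\in(0,1)$. Here $z=(x,y)\in\mathbb S\times[-1,1]$ and
$$\ell(\theta;z)=\rho_\tau(y-x^\top\theta),\qquad \rho_\tau(u)=u\,(\tau-\mathbf 1\{u<0\}).\tag{1}$$

To work on all of $\mathbb R^d$, define
$$f_z(\theta)=\tfrac12\min_{v\in\mathbb B}\{\ell(v;z)-\ell(0;z)+2|\theta-v|\},\qquad F=\mathrm Ef_z .$$
Each $f_z$ is convex and 1-Lipschitz, with $f_z(0)=0$, and $F=L/2$ on $\mathbb B$. Let $\Pi$ be the projection onto $\mathbb B$. Since $\ell(v;z)\ge\ell(\Pi\theta;z)-|\theta-v|$ for $v\in\mathbb B$,
$$F(\theta)\ge F(\Pi\theta)+\tfrac12|\theta-\Pi\theta| .\tag{2}$$
In particular, $F^*:=\min_{\mathbb R^d}F=L^*/2$.

### 3.2. Convolution Smoothing of Convex Losses

For $\Gamma\succeq0$ and $Z\sim\mathcal N(0,I_d)$, let $G_\Gamma f(\theta)=\mathrm Ef(\theta+\Gamma^{1/2}Z)$. Then $G_\Gamma G_{\Gamma'}=G_{\Gamma+\Gamma'}$.

Fix $c\in\mathbb R^d$ and a matrix $\Sigma$ with semi-axes $t_1\ge\cdots\ge t_d>0$. For a bandwidth $h>0$, let $\Sigma_h$ have the same eigenvectors as $\Sigma$ and semi-axes $t_i\wedge h$. Put
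$$A_h=G_{\Sigma_h},\qquad \Delta_h=A_h-A_{h/2},\qquad \nu=\mathcal N(c,4\Sigma).$$
If $t_1\le h/2$, then $\Delta_h=0$. Otherwise, let $m(h)=\max\{i:t_i>h/2\}$.

**Lemma 1.** *Let $f$ be convex and 1-Lipschitz on $\mathbb R^d$.*

*(i) For every $\Gamma\succeq0$, we have $0\le G_\Gamma f-f\le\sqrt{\operatorname{tr}\Gamma}$.*

*(ii) If $t_1>h/2$, then $\|\Delta_hf\|_{L^2(\nu)}^2\le b_h^2:=d\,h^3/(4t_{m(h)})$.*

The Lipschitz property alone gives a bound of order $h^2$ in (ii). Convexity supplies the extra factor $h/t_{m(h)}$.

## 4. A Privacy-Preserving Algorithm with Few Rounds

### 4.1. Preliminaries on Local Differential Privacy

**Definition 1.** An *$r$-round protocol* begins with a public random variable $\omega$, independent of the data. In each round, the users independently send messages from a countable set, which includes the empty message. The law of user $i$'s message may depend on $z_i$ and on the *history*, meaning $\omega$ and all messages from earlier rounds. The output is a function of the final history.

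The protocol is *$\varepsilon$-locally private* if, for each $\omega$, changing one $z_i$ changes the probability of every complete transcript by a factor of at most $e^\varepsilon$.

This definition covers users who retain private coins across rounds, by conditioning on their earlier messages. Throughout, $0<\varepsilon\le1$ and $N=n\varepsilon^2$.

### 4.2. Proposed Locally Private Algorithm

We assume that $N$ exceeds a constant $N_0(d)$ and that $r\le d$. Any further rounds are left unused. Define
$$H=\{2^{-k}:0\le k\le\lfloor\tfrac12\log_2N\rfloor\},\qquad \mathcal T=N^{-1}\mathbb Z^d\cap3\mathbb B .$$
The set $H$ indexes both bandwidths and levels of the risk. Let $\mathcal G$ be the set of matrices $0\prec\Gamma\preceq I_d$ with entries in $N^{-2}\mathbb Z$. Then $|\mathcal T\times\mathcal G|\le N^C$.

A *window* is an ellipsoid $c+\Sigma^{1/2}\mathbb B$ with $|c|\le3$ and semi-axes $0<t_i\le15d^2$. A query $(\theta,\Gamma)\in\mathcal T\times\mathcal G$ is *admissible* if $\theta$ lies in the window and $\Gamma\preceq\Sigma$. Writing $\gamma_i$ for the semi-axes of $\Gamma$, set
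$$W(\Sigma,\Gamma)=\max_{h\in H}\;h^2\prod_{i=1}^{d-1}\frac{t_i\vee h}{\gamma_i\vee h},\qquad e(\Sigma,\Gamma)=C_1(\log N)^2\sqrt{\frac{W(\Sigma,\Gamma)}{N}},$$
where $C_1$ is sufficiently large. Admissibility gives $\gamma_i\le t_i$, so $W\ge1$.

**Encoding.** Fix a window and use the notation of Section 3.2. Let $p_h$ be the density of $\mathcal N(\theta,\Gamma+\Sigma_h)$ with respect to $\nu$, and let $b_0=34d^{5/2}$. In a direct sum of copies of $L^2(\nu)$, define
$$g(z)=\frac1{\sqrt{|H|+1}}\Big(\frac{A_1f_z}{b_0},\ \Big(\frac{\Delta_hf_z}{b_h}\Big)_h\Big),$$
$$\varphi_{\theta,\Gamma}=\sqrt{|H|+1}\,\Big(b_0p_1,\ \big(-b_h(p_h+p_{h/2})\big)_h\Big).$$
Here $h$ ranges over the elements of $H$ with $t_1>h/2$. Proposition 1 below shows that $\|g(z)\|\le1$ and that $\langle g(z),\varphi_{\theta,\Gamma}\rangle$ approximates $G_\Gamma f_z(\theta)$.

**Release.** Project $g(z)$ onto the span of the finitely many admissible vectors $\varphi_{\theta,\Gamma}$. Append one nonnegative coordinate to obtain a unit vector $\bar g(z)$. The server sends user $i$ an independent standard Gaussian vector $Z_i$ in this space. She returns $Y_i=\operatorname{sign}\langle Z_i,\bar g(z_i)\rangle$, flipped with probability $1/(1+e^\varepsilon)$. From a group of $n_0$ users, the server computes
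$$\hat G(\theta,\Gamma)=\frac{\sqrt{\pi/2}}{n_0\tanh(\varepsilon/2)}\sum_iY_i\langle Z_i,\varphi_{\theta,\Gamma}\rangle\tag{3}$$
for every admissible query.

The algorithm also uses the *John ellipsoid* $c+E$ of a convex body $K$, where $E$ is centered at the origin. It satisfies $c+E\subseteq K\subseteq c+dE$ (John 1948).

> **Algorithm 1. Locally private learning by adaptive smoothing**
>
> Form $r|H|$ disjoint groups of $n_0=\lfloor n/(r|H|)\rfloor$ users. Assign the window $3\mathbb B$ to each level $\alpha\in H$. For $j=1,\ldots,r$:
>
> 1. For all levels in parallel, use a fresh group to compute (3) on that level's window.
> 2. For $\theta\in\mathcal T$, let $U_j(\theta)$ be the minimum of $\hat G(\theta,\Gamma)+e(\Sigma,\Gamma)$ over the current windows and admissible $\Gamma$. The minimum of an empty set is $+\infty$.
> 3. For each $\alpha\in H$, let $K_\alpha$ be the convex hull of $\{\theta\in\mathcal T:U_j(\theta)\le\min U_j+3\alpha\}$. If $K_\alpha$ has nonempty interior and John ellipsoid $c+E$, replace the window of $\alpha$ by $c+5d^2E$.
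>
> Output $\hat\theta=\Pi\tilde\theta$, where $\tilde\theta$ minimizes $U_r$.

### 4.3. Privacy-protection Guarantee

**Theorem 1.** *Algorithm 1 is an $\varepsilon$-locally private $r$-round protocol in which each user sends at most one bit.*

*Proof.* Each user speaks at most once. Given the history and her datum, either value of her bit has probability between $1/(1+e^\varepsilon)$ and $e^\varepsilon/(1+e^\varepsilon)$. No other factor in the probability of a transcript involves her datum. ∎

## 5. Theoretical Performance

### 5.1. Upper Bound on the Excess Risk

**Theorem 2.** *Let $d\ge2$, $r\ge1$ and $N\ge N_0(d)$. Under Condition 1, for every $P$, Algorithm 1 satisfies*
$$L(\hat\theta)-L^*\le C\left(\frac{(\log N)^{(d+7)/2}}{N}\right)^{\min\{1/2,\;r/(d-1)\}}$$
*with probability at least $1-1/N$. The same bound holds in expectation.*

### 5.2. Minimax Lower Bound

**Theorem 3.** *Let $d\ge2$, $r\ge1$, $\tau\in(0,1)$ and $N\ge1$. For the loss (1), every $\varepsilon$-locally private $r$-round protocol satisfies*
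$$\sup_P\ \mathrm E\{L(\hat\theta)-L^*\}\ \ge\ c(d,r,\tau)\,N^{-\min\{1/2,\;r/(d-1)\}},$$
*where $c(d,r,\tau)>0$.*

The instances behind the term $N^{-r/(d-1)}$ are well specified. Their covariates are uniform on the sphere, and their conditional $\tau$-quantile is exactly linear. The two theorems immediately give the following.

**Corollary 1.** *Fix $d\ge2$ and $r\ge1$. As $\alpha\to0$, the number of users needed to guarantee expected excess risk $\alpha$ under Condition 1 is*
$$\varepsilon^{-2}\,\alpha^{-\max\{2,\;(d-1)/r\}}$$
*up to powers of $\log(1/\alpha)$. The rate $\widetilde O(N^{-1/2})$ is attainable if and only if $r\ge\lfloor d/2\rfloor$.*

### 5.3. Proof Strategy and Key Intermediate Results

The first result bounds the cost of evaluating a smoothed loss inside a window.

**Proposition 1 (Factorization).** *For every window, admissible query and datum $z$,*
$$\|g(z)\|\le1,\qquad \|\varphi_{\theta,\Gamma}\|^2\le C(\log N)^2\,W(\Sigma,\Gamma),$$
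$$|\langle g(z),\varphi_{\theta,\Gamma}\rangle-G_\Gamma f_z(\theta)|\le\sqrt{2d/N}.$$

Let $\mathcal E$ be the event that $|\hat G(\theta,\Gamma)-G_\Gamma F(\theta)|\le e(\Sigma,\Gamma)$ for all estimates computed by the algorithm. On $\mathcal E$, Lemma 1(i) gives
$$U_j(\theta)\ge F(\theta)\quad\text{for all }j\text{ and all }\theta\in\mathcal T.\tag{4}$$

We measure progress through the sublevel sets $S(\alpha)=\{F\le F^*+\alpha\}$. Let $w_i(\alpha)$ be the largest radius of an $i$-dimensional Euclidean ball contained in $S(\alpha)$. A window *fits* $\alpha$ if it contains $S(\alpha)$ and its semi-axes satisfy $t_i\le30d^2w_i(\alpha)$. For $\alpha'\le\alpha$, define
$$V(\alpha,\alpha')=\max_{h\in H}\;h^2\prod_{i=1}^{d-1}\frac{w_i(\alpha)\vee h}{w_i(\alpha')\vee h},\qquad \Lambda=C_2(\log N)^{(d+7)/2},$$
where $C_2\ge4$ is sufficiently large.

**Proposition 2 (Progress in one round).** *Suppose that $\mathcal E$ holds and that a window used in round $j$ fits $\alpha\in H$. Let $\alpha'\in H$ satisfy $\alpha'\le\alpha$ and*
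$$N\alpha'^2\ge\Lambda V(\alpha,\alpha').\tag{5}$$
*Then $\min U_j\le F^*+3\alpha'$, and the window assigned to $\alpha'$ after round $j$ fits $\alpha'$.*

The crude bound $V(\alpha,\alpha')\le(\alpha/\alpha')^{d-1}$ yields the exponent $1/(d+1)$ after one round and never reaches $1/2$. The next result obtains the sharp exponent by treating all rounds together.

**Proposition 3 (Accounting across rounds).** *Let $M\ge1$ and $1=\alpha_0\ge\cdots\ge\alpha_r>0$. For $1\le i\le D$ and $1\le j\le r$, suppose that*
$$v_{0,i}=1,\qquad (\alpha_j/\alpha_{j-1})\,v_{j-1,i}\le v_{j,i}\le v_{j-1,i}.$$
*Suppose also that for each $j$ there is $h_j\in(0,1]$ with*
$$M\alpha_j^2\le h_j^2\prod_{i=1}^D\frac{v_{j-1,i}\vee h_j}{v_{j,i}\vee h_j}.\tag{6}$$
*Then $\alpha_r\le M^{-\min\{1/2,\,r/D\}}$.*

For the lower bound, fix $0<\zeta\le1/4$ and put $s_j=\zeta^j/4$. Let $\xi_1,\ldots,\xi_{r+1}$ be independent and uniform on $\mathbb B$. Define nested centers by
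$$a_0=0,\qquad a_j=a_{j-1}+s_{j-1}\xi_j .$$

**Proposition 4 (Nested hard instances).** *There are distributions $P,P_1,\ldots,P_r$ on $\mathbb S\times[-1,1]$, with $P$ determined by $\xi_1,\ldots,\xi_{r+1}$ and $P_j$ by $\xi_1,\ldots,\xi_j$, that have the following properties.*

*(i) Under $P$, the covariate is uniform on $\mathbb S$ and the conditional $\tau$-quantile is $x^\top a_{r+1}$. Moreover, $L(\theta)-L^*\ge c_d^{\,r}|\theta-a_{r+1}|$ for a constant $c_d>0$.*

*(ii) For every $j\le r$ and every fixed measurable $\phi$ with $|\phi|\le1$,*
$$\mathrm E\big[(P\phi-P_j\phi)^2\mid\xi_1,\ldots,\xi_{j-1}\big]\le C\zeta^{d-1}.$$

Thus a question chosen without knowledge of $\xi_j$ reveals almost nothing about the later increments. After $r$ rounds, $\xi_{r+1}$ remains hidden.

## 6. Concluding Remarks and Discussions

We have determined the minimax exponent of locally private convex learning for every fixed dimension and number of rounds. Interaction does not improve the exponent in dimensions two and three. Beyond these, one more round is needed for every two additional dimensions.

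Our bounds differ by logarithmic factors, and their constants deteriorate rapidly with $d$. The server evaluates $N^{O(d^2)}$ queries, so a practical implementation would need a more economical search. Smooth losses and strongly convex losses may have different trade-offs, which we have not determined.

## Appendix A. Technical Lemmas

The first three lemmas support the upper bound, and the last two support the lower bound.

**Lemma 2.** *Fix a window with at most $Q$ admissible queries, and suppose that $\|g(z)\|\le1$ for all $z$. With probability at least $1-\delta$, all estimates (3) satisfy*
$$|\hat G(\theta,\Gamma)-\mathrm E\langle g(z),\varphi_{\theta,\Gamma}\rangle|\le C\|\varphi_{\theta,\Gamma}\|\sqrt{\frac{\log(2Q/\delta)}{n_0\varepsilon^2}} .$$

**Lemma 3.** *For every admissible query and $h>0$,*
$$\|p_h\|_{L^2(\nu)}^2+\|p_{h/2}\|^2_{L^2(\nu)}\le C\prod_{i=1}^d\frac{t_i\vee h}{\gamma_i\vee h}.$$

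**Lemma 4.** *For $0<\alpha'\le\alpha$,*
$$(\alpha'/\alpha)\,w_i(\alpha)\le w_i(\alpha')\le w_i(\alpha).$$
*For $\alpha\le1$, we have $S(\alpha)\subseteq3\mathbb B$ and $\alpha\le w_i(\alpha)\le3$. Every ellipsoid in $S(\alpha)$ has $i$-th semi-axis at most $w_i(\alpha)$. The John ellipsoid of $S(\alpha)$ has $i$-th semi-axis at least $w_i(\alpha)/d$.*

**Lemma 5.** *Fix an $\varepsilon$-locally private protocol, a user and a possible history. Let $M_P$ be the conditional law of her next message when the data are i.i.d. from $P$. There is a random function $\phi$ with $|\phi|\le1$, whose law depends only on the protocol, the user and the history, such that for all $P,P'$,*
$$\mathrm{KL}(M_{P'}\|M_P)\le C\varepsilon^2\,\mathrm E_\phi(P\phi-P'\phi)^2 .$$

**Lemma 6.** *Let $0<\zeta\le1/4$. For $x\in\mathbb S$, let $\phi_x:\mathbb R\to[-1,1]$ vanish outside $[-2,2]$. Let $\lambda_x$ be a signed measure on $[-4\zeta,4\zeta]$ with total variation at most $2$ and vanishing moments of orders $0,\ldots,d-1$. Assume both families are measurable in $x$. For $x$ uniform on $\mathbb S$, set*
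$$B(\xi)=\mathrm E_x\int\phi_x(x^\top\xi+t)\,\lambda_x(dt).$$
*Then $\int_{\mathbb B}B(\xi)^2\,d\xi\le C\zeta^{d-1}$.*

## Appendix B. Proof of Theorems

### B.1. Proof of Theorem 2

Conditionally on earlier rounds, each window is fixed and its group holds fresh data. Apply Lemma 2 with $Q=N^C$ and $\delta=N^{-2}$. We have $n_0\varepsilon^2\ge N/(C\log N)$ and $W\ge1$. Proposition 1 therefore bounds the total error of every estimate by $e(\Sigma,\Gamma)$, once $C_1$ is large enough. A union bound over the $r|H|\le N$ groups gives $\Pr(\mathcal E)\ge1-1/N$.

Set $\alpha_0=1$. Let $\alpha_j$ be the smallest $\alpha'\in H$ that satisfies $\alpha'\le\alpha_{j-1}$ and (5) with $\alpha=\alpha_{j-1}$. This deterministic sequence is well defined. Indeed, $V\ge1$, $V(\alpha,\alpha)=1$ and $N\ge\Lambda$. By induction $N\alpha_{j-1}^2\ge\Lambda$, so $\alpha'=\alpha_{j-1}$ is always eligible.

By Lemma 4, the initial window fits $\alpha_0$. On $\mathcal E$, applying Proposition 2 in each round gives $\min U_r\le F^*+3\alpha_r$. By (2) and (4),
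$$L(\hat\theta)-L^*\le2\{F(\tilde\theta)-F^*\}\le6\alpha_r .\tag{7}$$

It remains to bound $\alpha_r$. Since $N\alpha_j^2\ge\Lambda\ge4$ and $\min H<2N^{-1/2}$, the level $\alpha_j/2$ belongs to $H$. By minimality it violates (5). Lemma 4 then gives
$$N\alpha_j^2/4<\Lambda V(\alpha_{j-1},\alpha_j/2)\le2^{d-1}\Lambda V(\alpha_{j-1},\alpha_j).$$
Put $v_{j,i}=w_i(\alpha_j)\wedge1$. By Lemma 4, these numbers satisfy the first hypothesis of Proposition 3. Each ratio in $V(\alpha_{j-1},\alpha_j)$ is at most three times the corresponding ratio formed from $v$. Hence (6) holds with
$$D=d-1,\qquad M=N/(4\cdot6^{d-1}\Lambda),$$
and $M\ge1$ for $N\ge N_0(d)$. Proposition 3 and (7) give the high-probability bound. The excess risk never exceeds $2$, so the complement of $\mathcal E$ contributes at most $2/N$ to its expectation. ∎

### B.2. Proof of Theorem 3

**The term $N^{-r/(d-1)}$.** Draw $\xi_1,\ldots,\xi_{r+1}$ and construct the distributions in Proposition 4. Let $\mathbb P$ be the joint law of these increments and the history when the data are i.i.d. from $P$. The likelihood of a history factors over users. Given the increments and the history, the users' next messages are therefore independent, with the laws $M_P$ of Lemma 5.

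Define a reference law $\mathbb Q$ with the same increments and public randomness. Under $\mathbb Q$, the messages in round $j$ are drawn independently from the laws $M_{P_j}$. These are well defined because privacy makes the set of possible histories independent of the data.

Under $\mathbb Q$, the history before round $j$, together with $\xi_1,\ldots,\xi_{j-1}$, is independent of $(\xi_j,\ldots,\xi_{r+1})$. We may thus apply Proposition 4(ii) conditionally to the random function in Lemma 5. The chain rule gives
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le Crn\varepsilon^2\zeta^{d-1}.$$
Choose $\zeta=(c_0/(rN))^{1/(d-1)}$, with $c_0=c_0(d)$ so small that $\zeta\le1/4$ and the divergence is at most $1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$.

Under $\mathbb Q$, the pair $(\hat\theta,a_r)$ is independent of $\xi_{r+1}$. Comparing volumes,
$$\mathbb Q\{|\hat\theta-a_{r+1}|\le s_r/2\}\le2^{-d}\le1/4 .$$
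Hence $\mathbb P\{|\hat\theta-a_{r+1}|>s_r/2\}\ge1/2$. By Proposition 4(i), the expected excess risk under $\mathbb P$ is at least $c_d^{\,r}s_r/4$. This is a positive constant, depending on $d$ and $r$, times $N^{-r/(d-1)}$. Some realization of $P$ attains at least this average.

**The term $N^{-1/2}$.** Let $x$ be the first basis vector. Under $P_\pm$, let $y=-1$ with probability $\tau\pm\delta$ and $y=1$ otherwise, where $0<\delta\le\tau\wedge(1-\tau)$. The excess risk of $\theta\in\mathbb B$ is $\delta(1\pm\theta_1)$.

By Lemma 5 and the chain rule, the divergence between the two laws of the history is at most $CrN\delta^2$. Take $\delta$ to be a small enough multiple of $N^{-1/2}$ that their total variation distance is at most $1/4$. The two expected excess risks then sum to
$$\delta(2+\mathrm E_+\hat\theta_1-\mathrm E_-\hat\theta_1)\ge3\delta/2 .$$
Taking the larger of the two lower bounds proves the theorem. ∎

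## Appendix C. Proof of Propositions

### C.1. Proof of Proposition 1

Since $|A_1f_z(u)|\le|u|+\sqrt d$, the bounds on the window give
$$\|A_1f_z\|_{L^2(\nu)}\le3+30d^{5/2}+\sqrt d\le b_0 .$$
Together with Lemma 1(ii), this proves $\|g(z)\|\le1$.

Gaussian convolutions commute, so $(A_h+A_{h/2})\Delta_h=A_h^2-A_{h/2}^2$. Also $\langle\psi,p_h\rangle_{L^2(\nu)}=G_\Gamma A_h\psi(\theta)$. With $h_*=\frac12\min H<N^{-1/2}$, telescoping gives
$$\langle g(z),\varphi_{\theta,\Gamma}\rangle=G_\Gamma\Big(A_1^2-\sum_{h\in H}(A_h^2-A_{h/2}^2)\Big)f_z(\theta)=G_\Gamma A_{h_*}^2f_z(\theta).$$
By Lemma 1(i), this differs from $G_\Gamma f_z(\theta)$ by at most $\sqrt{2d}\,h_*$.

To bound $\varphi_{\theta,\Gamma}$, fix $h$ and write $m=m(h)$. The ratio $(t_i\vee h)/(\gamma_i\vee h)$ is at least $1$ for every $i$. It equals $1$ for $i>m$ and is at most $2t_m/h$ for $i=m$. Lemma 3 therefore yields
$$b_h^2\|p_h+p_{h/2}\|_{L^2(\nu)}^2\le C\,\frac{h^3}{t_m}\cdot\frac{t_m}{h}\prod_{i<m}\frac{t_i\vee h}{\gamma_i\vee h}\le CW(\Sigma,\Gamma).$$
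The same lemma gives $b_0^2\|p_1\|_{L^2(\nu)}^2\le C\le CW$, because $t_1\le15d^2$. Summing the components shows that $\|\varphi_{\theta,\Gamma}\|^2\le C(|H|+1)^2W$. ∎

### C.2. Proof of Proposition 2

We will use the following fact twice. If $E,E'$ are centered ellipsoids and a translate of $E$ lies in a translate of $E'$, then $E\subseteq E'$. This follows by taking differences of opposite points.

**Step 1: choosing the smoothing matrix.** Let $\Sigma$ be the matrix of the window that fits $\alpha$. Let $c+E$, with $E=J^{1/2}\mathbb B$, be the John ellipsoid of $S(\alpha')$. By Lemma 4, its semi-axes lie in $[\alpha'/d,3]$, and $\alpha'\ge N^{-1/2}$.

Put $R=2\sqrt d+4\sqrt{\log N}$. Rounding the entries of $3J/(4R^2)$ to $N^{-2}\mathbb Z$ changes this matrix by at most $dN^{-2}$ in operator norm. For large $N$, we obtain $\Gamma\in\mathcal G$ with
$$J/(2R^2)\preceq\Gamma\preceq J/R^2 .$$
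The window contains $S(\alpha)\supseteq c+E$, so $J\preceq\Sigma$. Thus $(\theta,\Gamma)$ is admissible for every grid point $\theta\in c+E/2$.

We have $t_i\le30d^2w_i(\alpha)$ and $\gamma_i\ge w_i(\alpha')/(\sqrt2\,dR)$. Consequently,
$$W(\Sigma,\Gamma)\le C(\log N)^{(d-1)/2}\,V(\alpha,\alpha').$$
For large enough $C_2$, condition (5) implies $2e(\Sigma,\Gamma)\le\alpha'$.

**Step 2: bounding $U_j$.** Let $\theta\in c+E/2$ be a grid point. If $|Z|\le R/2$, then $\theta+\Gamma^{1/2}Z\in c+E\subseteq S(\alpha')$. In all cases, $F(\theta+\Gamma^{1/2}Z)\le F^*+\alpha'+|Z|$. Gaussian concentration gives $\Pr(|Z|>R/2)\le N^{-2}$. By the Cauchy–Schwarz inequality,
$$G_\Gamma F(\theta)\le F^*+\alpha'+\sqrt d/N\le F^*+2\alpha'.$$
On $\mathcal E$, it follows that
$$U_j(\theta)\le G_\Gamma F(\theta)+2e(\Sigma,\Gamma)\le F^*+3\alpha'.\tag{8}$$

Every point of $c+E/4$ is a convex combination of points of $N^{-1}\mathbb Z^d$ within distance $\sqrt d/N$ of it. For large $N$, these points lie in $c+E/2\subseteq3\mathbb B$. In particular, (8) applies to at least one point, and $\min U_j\le F^*+3\alpha'$.

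**Step 3: the new window.** By (4), $\min U_j\ge F^*$. Hence every point covered by (8) belongs to $K_{\alpha'}$. Conversely, every grid point used to define $K_{\alpha'}$ has $F\le U_j\le F^*+6\alpha'$. By convexity,
$$c+E/4\subseteq K_{\alpha'}\subseteq S(6\alpha').$$
Let $c'+E'$ be the John ellipsoid of $K_{\alpha'}$. Then $c\in c'+dE'$ and $E\subseteq4dE'$, so
$$S(\alpha')\subseteq c+dE\subseteq c'+5d^2E' .$$
By Lemma 4, the $i$-th semi-axis of $E'$ is at most $w_i(6\alpha')\le6w_i(\alpha')$. The new window therefore fits $\alpha'$. ∎

### C.3. Proof of Proposition 3

The hypotheses imply $v_{j,i}\ge\alpha_j$. If $h_j<\alpha_j$, raising $h_j$ to $\alpha_j$ leaves the ratios in (6) unchanged and preserves the inequality. We may thus assume $h_j\ge\alpha_j$. Define
$$\beta_j=\log(1/\alpha_j),\qquad \sigma_{j,i}=\log(1/v_{j,i}),\qquad\eta_j=\log(1/h_j)\in[0,\beta_j],$$
$$c_{j,i}=(\sigma_{j,i}\wedge\eta_j)-(\sigma_{j-1,i}\wedge\eta_j),\qquad T_j=\eta_j+\beta_r-\beta_j\le\beta_r .$$
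Then
$$0\le c_{j,i}\le\sigma_{j,i}-\sigma_{j-1,i}\le\beta_j-\beta_{j-1}.\tag{9}$$

Let $u=\log M-2\beta_r$. If $u\le0$, then $\alpha_r\le M^{-1/2}$ and we are done. Suppose $u>0$. Taking logarithms in (6) gives
$$u+2T_j\le\sum_{i=1}^Dc_{j,i}.\tag{10}$$
Since $c_{j,i}\le\eta_j\le T_j$, this also shows that $T_j>0$.

Fix a direction $i$, and consider any round $j$ with $c_{j,i}>0$. Then $\sigma_{j-1,i}<\eta_j$, so (9) yields
$$\sum_{l\le j}c_{l,i}\le\sigma_{j-1,i}+c_{j,i}\le\eta_j,\qquad\sum_{l>j}c_{l,i}\le\beta_r-\beta_j .$$
Thus $\sum_{l=1}^rc_{l,i}\le T_j$ whenever $c_{j,i}>0$. It follows that
$$\sum_{j=1}^r\frac{c_{j,i}}{T_j}\le1 .$$
Summing over $i$ and using (10),
$$D\ge\sum_{j=1}^r\Big(2+\frac u{T_j}\Big)\ge r\Big(2+\frac u{\beta_r}\Big)=\frac{r\log M}{\beta_r}.$$
Hence $\alpha_r\le M^{-r/D}$. ∎

### C.4. Proof of Proposition 4

**Construction.** Take $d$ negative and $d$ positive nodes,
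$$u_k^\pm=\pm(3+k/d),\qquad k=0,\ldots,d-1 .$$
For each sign, let $q_k^\pm$ be the Lagrange polynomials of degree $d-1$ for the nodes of that sign. Put $\pi_-=\tau$, $\pi_+=1-\tau$ and
$$\kappa=\Big(d\max_{k,\pm}\max_{|t|\le2}|q_k^\pm(t)|\Big)^{-1}\le1 .$$

Fix $x\in\mathbb S$. For $1\le j\le r$, let $\delta^\pm_{j,k}$ be the point mass at $x^\top a_j+s_ju_k^\pm$. Define a probability measure $T_j$ and a linear map $I_j$ on compactly supported measures by
$$T_j=\sum_{\pm,k}\frac{\pi_\pm}d\,\delta_{j,k}^\pm,\qquad I_j\mu=\sum_{\pm,k}\pi_\pm\Big\{\int q_k^\pm\Big(\frac{y-x^\top a_j}{s_j}\Big)\mu(dy)\Big\}\delta_{j,k}^\pm .$$
By Lagrange interpolation, $I_j\mu$ and $\mu$ have the same moments of orders $0,\ldots,d-1$. Moreover, $I_j\mu$ depends on $\mu$ only through these moments. If $\mu$ has mass one, $I_j\mu$ assigns total mass $\pi_\pm$ to the nodes of sign $\pm$.

Let $\mu_{r+1}$ be the point mass at $x^\top a_{r+1}$. For $j=r,\ldots,1$, set
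$$O_j=T_j-\kappa I_j\mu_{j+1},\qquad\mu_j=O_j+\kappa\mu_{j+1}.$$
We claim that $\mu_j$ is a probability measure supported within $4s_j$ of $x^\top a_j$. This is clear for $j=r+1$. If it holds for $j+1$, then $\mu_{j+1}$ is supported within $s_j+4s_{j+1}\le2s_j$ of $x^\top a_j$. The choice of $\kappa$ then makes $O_j$ nonnegative with mass $1-\kappa$, which proves the claim for $j$.

By construction, $\mu_j$ and $T_j$ share their moments of orders $0,\ldots,d-1$. Hence $I_j\mu_{j+1}=I_jT_{j+1}$ for $j<r$. For every $j\le r$, the measure $O_j$ therefore depends only on $x$, $a_j$ and $a_{j+1}$. Unrolling the recursion gives
$$\mu_1=\sum_{l<j}\kappa^{l-1}O_l+\kappa^{j-1}\mu_j,\qquad 1\le j\le r+1.\tag{11}$$

Under $P$, let $x$ be uniform on $\mathbb S$ and let $y$ have conditional law $\mu_1$. Define $P_j$ in the same way, with $T_j$ in place of $\mu_j$ on the right of (11). Then $P_j$ depends only on $\xi_1,\ldots,\xi_j$. All responses satisfy $|y|\le s_0+4s_1\le1/2$, and all centers satisfy $|a_j|\le1/3$.

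**Proof of (i).** For each $l\le r$, the point $x^\top a_{r+1}$ lies within $2s_l$ of $x^\top a_l$. Thus $O_l$ puts mass $(1-\kappa)\tau$ strictly below this point and mass $(1-\kappa)(1-\tau)$ strictly above it. The point consequently minimizes the quantile loss under each $O_l$.

By (11) with $j=r+1$, the remaining mass $\kappa^r$ sits at $x^\top a_{r+1}$ itself. This point is therefore the conditional $\tau$-quantile. By the symmetry of $x$,
$$L(\theta)-L(a_{r+1})\ge\kappa^r\,\mathrm E\rho_\tau\big(x^\top(a_{r+1}-\theta)\big)=\tfrac12\kappa^r\,\mathrm E|x_1|\;|\theta-a_{r+1}| .$$
We may take $c_d=\kappa\,\mathrm E|x_1|/2$.

**Proof of (ii).** Condition on every increment except $\xi_j$. Given $x$, the conditional laws under $P$ and $P_j$ differ by $\kappa^{j-1}(\mu_j-T_j)$.

Use the coordinate $t=(y-x^\top a_{j-1})/s_{j-1}$. Changing $\xi_j$ translates $a_j,\ldots,a_{r+1}$ by a common vector. In this coordinate, $\mu_j-T_j$ is therefore the translate by $x^\top\xi_j$ of a signed measure $\lambda_x$ that does not depend on $\xi_j$. This measure is supported on $[-4\zeta,4\zeta]$ and has total variation at most $2$. Its moments of orders $0,\ldots,d-1$ vanish.

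Set $\phi_x(t)=\phi(x,x^\top a_{j-1}+s_{j-1}t)$ for $|t|\le2$, and $\phi_x(t)=0$ otherwise. In the notation of Lemma 6,
$$P\phi-P_j\phi=\kappa^{j-1}B(\xi_j).$$
That lemma bounds the mean square over $\xi_j$ by $C\zeta^{d-1}$. Averaging over $\xi_{j+1},\ldots,\xi_{r+1}$ completes the proof. ∎

## Appendix D. Proofs of Technical Lemmas

### D.1. Proof of Lemma 1

The lower bound in (i) is Jensen's inequality. The upper bound follows from $\mathrm E|\Gamma^{1/2}Z|\le\sqrt{\operatorname{tr}\Gamma}$.

For (ii), choose coordinates in which $\Sigma$ is diagonal, and write $m=m(h)$. The diagonal matrix $D=\Sigma_h-\Sigma_{h/2}$ has $0\le D_{ii}\le h^2$ for $i\le m$ and $D_{ii}=0$ for $i>m$. Applying (i) with $\Gamma=D$ to $A_{h/2}f$ gives
$$0\le\Delta_hf\le h\sqrt d .\tag{12}$$

Let $V_0=4\Sigma+\Sigma_{h/2}$ and $V_1=V_0+D$. The $i$-th diagonal entry of $V_1^{1/2}-V_0^{1/2}$ is nonnegative and at most $D_{ii}/(4t_i)\le h^2/(4t_m)$. The Lipschitz property gives
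$$\int\Delta_hf\,d\nu=\mathrm Ef(c+V_1^{1/2}Z)-\mathrm Ef(c+V_0^{1/2}Z)\le\frac{\sqrt d\,h^2}{4t_m}.$$
By (12), $(\Delta_hf)^2\le h\sqrt d\,\Delta_hf$. Integrating proves (ii). ∎

### D.2. Proof of Lemma 2

For a unit vector $\bar g$, rotational invariance gives $\mathrm E[Z_i\operatorname{sign}\langle Z_i,\bar g\rangle]=\sqrt{2/\pi}\,\bar g$. The random flip multiplies this mean by $\tanh(\varepsilon/2)$. Hence (3) is unbiased for $\mathrm E\langle g(z),\varphi_{\theta,\Gamma}\rangle$.

For a fixed $\varphi$, the variables $Y_i\langle Z_i,\varphi\rangle$ are independent. Their absolute values are those of $\mathcal N(0,\|\varphi\|^2)$ variables, so after centering they are sub-Gaussian with parameter $C\|\varphi\|$. The claim follows from the sub-Gaussian Hoeffding inequality, a union bound and $\tanh(\varepsilon/2)\ge\varepsilon/3$. ∎

### D.3. Proof of Lemma 3

Let $V=\Gamma+\Sigma_h\preceq2\Sigma$. Since $|\Sigma^{-1/2}(\theta-c)|\le1$, every $u\in\mathbb R^d$ satisfies
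$$\tfrac18|\Sigma^{-1/2}(u-c)|^2\le\tfrac14|\Sigma^{-1/2}(u-\theta)|^2+\tfrac14\le\tfrac12|V^{-1/2}(u-\theta)|^2+\tfrac14 .$$
Comparing the two Gaussian densities and using $\int p_h\,d\nu=1$, we obtain
$$\|p_h\|^2_{L^2(\nu)}\le\sup p_h\le2^de^{1/4}\sqrt{\det\Sigma/\det V}.$$
Because $\Sigma_h\preceq h^2I_d$,
$$\frac{\det V}{\det\Sigma_h}=\det(I_d+\Gamma^{1/2}\Sigma_h^{-1}\Gamma^{1/2})\ge\det(I_d+\Gamma/h^2)\ge\prod_i\Big(\frac{\gamma_i\vee h}h\Big)^2 .$$
Also $\det\Sigma/\det\Sigma_h=\prod_i((t_i\vee h)/h)^2$. These estimates prove the bound for $p_h$. Replacing $h$ by $h/2$ increases the product in the lemma by a factor of at most $2^d$. ∎

### D.4. Proof of Lemma 4

Let $\theta^*$ minimize $F$. Convexity gives
$$\theta^*+(\alpha'/\alpha)(S(\alpha)-\theta^*)\subseteq S(\alpha')\subseteq S(\alpha),$$
which proves the first claim. The Lipschitz property and (2) give
$$\theta^*+\alpha\mathbb B\subseteq S(\alpha)\subseteq(1+2\alpha)\mathbb B,$$
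which proves the second.

A ball contained in an ellipsoid remains inside it when moved to the ellipsoid's center. By the Courant–Fischer theorem, the largest $i$-dimensional ball in an ellipsoid thus has radius equal to its $i$-th semi-axis. The remaining claims follow from this and John's inclusions. ∎

### D.5. Proof of Lemma 5

Let $v(z)$ be the likelihood of the user's earlier messages as a function of her datum. Privacy passes to initial segments of the transcript, and their likelihoods factor over users. We may therefore normalize $v$ so that $1\le v\le e^\varepsilon$.

Let $q(m\mid z)$ be the law of her next message. The product $v(z)q(m\mid z)$ also varies with $z$ by a factor of at most $e^\varepsilon$. Fix a datum $z_0$ and put $q_0(m)=q(m\mid z_0)$. We can then write
$$q(m\mid z)=q_0(m)\{1+k_m(z)\},\qquad e^{-2\varepsilon}\le1+k_m\le e^{2\varepsilon}.$$
In particular, $|k_m|\le7\varepsilon$. By Bayes' rule,
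$$M_P(m)=q_0(m)\Big\{1+\frac{P(vk_m)}{Pv}\Big\}\ge e^{-2}q_0(m).$$
Since $Pv\ge1$ and $|P'(vk_m)/P'v|\le7\varepsilon$,
$$|M_P(m)-M_{P'}(m)|\le q_0(m)\big\{|(P-P')(vk_m)|+7\varepsilon|(P-P')v|\big\}.$$
Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence yields
$$\mathrm{KL}(M_{P'}\|M_P)\le2e^2\sum_mq_0(m)\big\{|(P-P')(vk_m)|^2+49\varepsilon^2|(P-P')v|^2\big\}.$$
With probability $1/2$ take $\phi=v/e$. Otherwise draw $m\sim q_0$ and take $\phi=vk_m/(7e\varepsilon)$. This random function has the required properties. ∎

### D.6. Proof of Lemma 6

The argument is the classical smoothing estimate for the Radon transform (Natterer 1986). Hats denote Fourier transforms. Taylor's theorem and the vanishing moments give
$$|\hat\lambda_x(\omega)|\le2\min\{1,(4\zeta|\omega|)^d\}\le2(4\zeta|\omega|)^{(d-1)/2}.$$
Let $\psi_x(u)=\int\phi_x(u+t)\lambda_x(dt)$, so that $|\hat\psi_x|=|\hat\phi_x||\hat\lambda_x|$. Since $\|\phi_x\|_{L^2}^2\le4$, Plancherel's theorem yields
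$$\int_{\mathbb R}|\hat\psi_x(\omega)|^2|\omega|^{1-d}\,d\omega\le C\zeta^{d-1}.\tag{13}$$

Put $\chi=B\mathbf 1_{\mathbb B}$, a bounded function with compact support. The marginal of $\chi$ in direction $x$ has Fourier transform $\omega\mapsto\hat\chi(\omega x)$. Hence
$$\|\chi\|_{L^2}^2=\mathrm E_x\int\psi_x(x^\top\xi)\chi(\xi)\,d\xi=\frac1{2\pi}\mathrm E_x\int_{\mathbb R}\hat\psi_x(\omega)\overline{\hat\chi(\omega x)}\,d\omega .$$
By the Cauchy–Schwarz inequality and (13), this is at most
$$C\zeta^{(d-1)/2}\Big(\mathrm E_x\int_{\mathbb R}|\hat\chi(\omega x)|^2|\omega|^{d-1}d\omega\Big)^{1/2}\le C\zeta^{(d-1)/2}\|\chi\|_{L^2}.$$
The last step uses polar coordinates and Plancherel's theorem in $\mathbb R^d$. Thus $\|\chi\|_{L^2}^2\le C\zeta^{d-1}$. ∎
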